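\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{Sharp bounds for the information of designs with respect to non-informative priors in Gaussian nonlinear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal designs with respect to the Jeffreys and the Berger-Bernardo prior are defined through a large sample approximation of the expected information. Because these priors depend on the design, maximizing the approximation need not maximize the information. We determine how much can be lost with $N$ observations in smooth, identifiable Gaussian regression models with known variance and compact convex parameter sets. For the Jeffreys prior, and for the Berger-Bernardo prior with one nuisance parameter, the loss tends to zero. With $k_2\ge2$ nuisance parameters it is at most $(\frac{k_2-1}{2}+o(1))\log N$, and this bound is attained. For analytic models on compact semialgebraic sets the loss is bounded in $N$, but it can exceed any given constant. In a three-parameter exponential model with unbounded design space the approximation gives $\frac12\log N+O(1)$. The true maximum is $\log N+O(1)$ for a disc of nuisance parameters and $\frac12\log N+\log\log N+O(1)$ for a square.
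\end{abstract}

\section{Introduction}\label{sec1}

Since the work of \cite{lindley} the information in an experiment has often been measured by the expected Kullback-Leibler distance of the posterior from the prior. Maximizing it over the design leads to Bayesian $D$-optimality [see \cite{chaver}]. Maximizing it over the prior leads to the Jeffreys prior and, in the presence of nuisance parameters, to the reference priors of \cite{bernardo} and \cite{berber}. Both arguments use an expansion of the information for large samples [see \cite{clabar90,clabar94}, and \cite{ghomuk} or \cite{sunber} for nuisance parameters].

In regression models these priors depend on the design. If the Jeffreys prior of the design is inserted in the expansion, one obtains a criterion which was discussed by \cite{polson} and \cite{firhin}. \cite{burdet} set out to maximize the information about a parameter of interest under the Berger-Bernardo prior of the design. They derived the corresponding criterion, gave a necessary condition for optimality and calculated optimal designs in several models. The expansion behind these criteria concerns one design which is replicated more and more often. An experimenter who knows the sample size $N$ may let the support points depend on $N$, and the prior then changes with $N$ as well. To our knowledge it has not been investigated whether such designs can provide more information, or how much more.

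In this paper we answer this question for Gaussian regression with known variance, under the smoothness and identifiability assumptions stated in Section \ref{sec2}. Section \ref{sec3} contains the required inequalities. In Section \ref{sec4} we show that the answer depends on the number $k_2$ of nuisance parameters. For the Jeffreys prior nothing can be gained asymptotically, which is essentially a uniform version of the result of \cite{clabar94}. The same holds for $k_2=1$. For $k_2\ge2$ even the leading term of the expansion can be exceeded. With $k_1$ parameters of interest the information can grow like $\frac{k_1+k_2-1}{2}\log N$ instead of $\frac{k_1}{2}\log N$, and no larger coefficient is possible. For analytic models on compact semialgebraic sets the gain is bounded, but it need not tend to zero. Finally, in Section \ref{sec5} we determine the maximal information up to a bounded term for an exponential model with unbounded design space. If its two nuisance parameters vary in a disc, any fixed design needs at least a constant multiple of $N^2$ observations to match the best designs with $N$ observations.

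The designs which we construct are not better experiments in the usual sense. They exploit the dependence of the prior on the design. For instance, observations which are almost pure noise can force the prior to store further digits of the parameter of interest in the nuisance parameters. Transmitting one number through several coordinates is an old idea from analog communication [see \cite{shannon}]. The new point is that a design can make the reference prior act as such an encoder, and that the extent of this effect can be determined.

\section{Exact and approximate optimality criteria}\label{sec2}

We consider the model
\begin{equation}\label{model}
Y_i=\mu(x_i,\theta)+\varepsilon_i,\qquad i=1,\dots,N,
\end{equation}
with independent standard normal errors and points $x_i$ in a design space $\X$. The parameter is $\theta=(\alpha,\beta)\in\Theta=A\times B$, where $\alpha$ is of interest and $\beta$ is a nuisance parameter. The sets $A\subset\R^{k_1}$ and $B\subset\R^{k_2}$ are compact and convex with non-empty interior, $k_1\ge1$ and $k=k_1+k_2$.

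A design $\xi$ is a finitely supported probability measure on $\X$. An exact design $\xi_N$ is the empirical measure of $x_1,\dots,x_N$. Exact designs $\xi_N$ are called {\it roundings} of $\xi$ if they have the same support as $\xi$ and their weights converge to those of $\xi$. The information matrix is
$$
M(\xi,\theta)=\int\nabla_\theta\mu(x,\theta)\,\nabla_\theta\mu(x,\theta)^T\,\xi(dx),
$$
with blocks $M_{ij}$ corresponding to $(\alpha,\beta)$. We call $\xi$ {\it regular} if $M(\xi,\theta)$ is non-singular for all $\theta\in\Theta$. A regular design is {\it identifying} if the values of $\mu(\cdot,\theta)$ on its support determine $\theta\in\Theta$. Throughout this paper we make the following assumptions.
\begin{itemize}
\item[(A1)] The function $\mu(x,\cdot)$ is infinitely differentiable in a neighbourhood of $\Theta$, and each partial derivative with respect to $\theta$ is bounded on $\X\times\Theta$.
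\item[(A2)] There exists an identifying design $\eta$.
\end{itemize}

Determinants are denoted by $|\cdot|$ and Euclidean norms by $\|\cdot\|$. For a positive definite matrix $\Lambda$ let $S(\Lambda)=\Lambda_{11}-\Lambda_{12}\Lambda_{22}^{-1}\Lambda_{21}$. Then $|S(\Lambda)|=|\Lambda|/|\Lambda_{22}|$ and
\begin{equation}\label{schur}
v^TS(\Lambda)v=\min_{w}\ (v^T,w^T)\,\Lambda\,(v^T,w^T)^T .
\end{equation}
We write $S(\xi,\theta)=S(M(\xi,\theta))$. The Berger-Bernardo prior of a regular design is given by
\begin{equation}\label{prior}
p(\beta|\alpha,\xi)=\frac{|M_{22}(\xi,\alpha,\beta)|^{1/2}}{\int_B|M_{22}(\xi,\alpha,b)|^{1/2}db},\qquad
p(\alpha|\xi)=\frac{G(\alpha,\xi)}{\Phi(\xi)},
\end{equation}
where
\begin{equation}\label{crit}
G(\alpha,\xi)=\exp\Bigl\{\frac12\int_B p(\beta|\alpha,\xi)\log|S(\xi,\theta)|\,d\beta\Bigr\},\qquad
\Phi(\xi)=\int_A G(\alpha,\xi)\,d\alpha .
\end{equation}
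The function $\Phi$ is the criterion $\Phi_{BB}$ of \cite{burdet}. We include the case $k_2=0$, in which $\beta$ is absent and $S=M$. Then \eqref{prior} is the Jeffreys prior and $\Phi(\xi)=\int|M(\xi,\theta)|^{1/2}d\theta$ is their criterion $\Phi_J$.

The exact criterion is the expected Kullback-Leibler distance between the posterior and the prior of $\alpha$. It equals the mutual information
$$
U(\xi_N)=I(\alpha;Y),
$$
where $\theta$ has the prior \eqref{prior} of the design $\xi_N$ and $Y=(Y_1,\dots,Y_N)^T$. The criterion $\Phi$ arises from the approximation
\begin{equation}\label{approx}
U(\xi_N)\approx u_N+\log\Phi(\xi_N),\qquad u_N=\frac{k_1}{2}\log\frac{N}{2\pi e}.
\end{equation}
Let $U_N^*$ be the supremum of $U$ over the regular exact designs with $N$ observations, and let $\Phi^*$ be the supremum of $\Phi$ over all regular designs. Since $S\le M_{11}$, we have $0<\Phi^*<\infty$. We study the difference
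\begin{equation}\label{gap}
\Delta_N=U_N^*-u_N-\log\Phi^* .
\end{equation}
By Theorem \ref{thm1}(1) below, the roundings of any fixed regular design, and in particular of a design maximizing $\Phi$, fall short of $U_N^*$ by at least $\Delta_N-o(1)$.

\section{Bounds for the mutual information}\label{sec3}

We write $H$ for the discrete and $h$ for the differential entropy and use their standard properties [see \cite{covtho}]. In particular, $I(V;W)$ is at most the mean Kullback-Leibler distance of the law of $W$ given $V$ from any fixed distribution. The letters $c$ and $C$ denote positive constants which do not depend on $N$ or on the exact design under consideration, and $N$ is assumed to be sufficiently large. We put $\delta=N^{-1/2}$ and
$$
F(\theta)=\delta\,\bigl(\mu(x_1,\theta),\dots,\mu(x_N,\theta)\bigr)^T .
$$
Then $Y=\sqrt N F(\theta)+\varepsilon$ and $M(\xi_N,\theta)=DF(\theta)^TDF(\theta)$. By (A1), each derivative of $F$ is bounded in norm, uniformly in $N$ and $\xi_N$.

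\begin{lemma}\label{lem1}
Let $\theta$ have an arbitrary distribution on $\Theta$.
\begin{itemize}
\item[(a)] If $F(\theta)$ takes its values in a union of $n$ balls of radius $R\delta$, then $I(\theta;Y)\le\log n+R^2/2$.
\item[(b)] If the density of $\beta$ given $\alpha$ is at most $P$, then $I(\alpha;\beta)\le\log P+C$ and
$$I(\alpha;Y)\le\frac{k_1}{2}\log N+\log P+C.$$
\item[(c)] Assume that the density of $\alpha$ is at most $C_0$. Let $(d_1,\dots,d_s)$ be an integer valued function of $\alpha$ whose level sets have volume at most $v$. If each $d_i$ is a function of $Y$ and of an integer random variable $X_i$ with $\E|X_i|\le C_0$, then $I(\alpha;Y)\ge\log(1/v)-C$, where $C$ depends only on $s$ and $C_0$.
\end{itemize}
\end{lemma}

{\bf Proof.} For (a) we condition on the index of the ball and compare with the normal distribution belonging to its centre. For (b) we compare the law of $\beta$ given $\alpha$ with the uniform distribution on $B$. We then use $I(\alpha;Y)\le I(\alpha;\beta)+I(\alpha;Y|\beta)$ and apply (a) with $n\le C\delta^{-k_1}$ for fixed $\beta$. In (c), comparison with the weights proportional to $e^{-|n|}$, $n\in\mathbb Z$, gives $H(d_i|Y)\le H(X_i)\le C_0+\log3$. Moreover $H(d_1,\dots,d_s)\ge-\log(C_0v)$ and $I(\alpha;Y)\ge H(d_1,\dots,d_s)-\sum_iH(d_i|Y)$. \hfill$\Box$

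\bigskip

The next result is one half of the classical expansion. We include a proof for the form needed here.

\begin{lemma}\label{lem2}
Let $\xi_N$ be roundings of an identifying design $\xi$, and assume that the prior densities converge uniformly to a bounded density $p$ on $\Theta$. Then
$$
\liminf_{N\to\infty}\ \{I(\alpha;Y)-u_N\}\ \ge\ h(\alpha)+\tfrac12\E\log|S(\xi,\theta)|,
$$
where the right-hand side is calculated under $p$.
\end{lemma}

{\bf Proof.} Let $\hat\theta=(\hat\alpha,\hat\beta)$ be a least squares estimator in $\Theta$. Since $\xi$ is identifying and $\Theta$ is compact, $\|F(\theta)-F(\theta')\|\ge c\|\theta-\theta'\|$. Hence $\sqrt N\|\hat\theta-\theta\|\le C\|W\|$, where $W$ is the standard normal vector of the standardized mean errors at the support points. For interior $\theta$, the vector $\sqrt N(\hat\alpha-\alpha)$ is asymptotically centred normal with covariance matrix $S(\xi,\theta)^{-1}$. We bound $h(\alpha|Y)$ by comparison with the normal density with mean $\hat\alpha$ and covariance matrix $(NS(\xi,\hat\theta))^{-1}$. This gives
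$$
I(\alpha;Y)\ge h(\alpha)+\frac{k_1}{2}\log\frac N{2\pi}+\frac12\E\log|S(\xi,\hat\theta)|-\frac N2\E\bigl[(\hat\alpha-\alpha)^TS(\xi,\hat\theta)(\hat\alpha-\alpha)\bigr].
$$
By uniform integrability the last term tends to $-k_1/2$, and the assertion follows. \hfill$\Box$

\bigskip

The following upper bound does not require any regularity of the distribution of $\alpha$.

\begin{lemma}\label{lem3}
Let $T\ge2$, let $\theta$ take its values in a cube with sides of length $T\delta$ parallel to the axes, and let $h(\beta|\alpha)$ be finite. Assume that $Y=\sqrt N(f+J\theta+r(\theta))+\varepsilon$, where $f$ is a fixed vector, $\|r(\theta)\|\le\rho\delta$, $J^TJ\le\Lambda$ and $\Lambda\ge\lambda\,\Id$ with $\lambda>0$. Then
$$
I(\alpha;Y)\le\frac{k_1}{2}\log\frac{T^2}{2\pi e}+\frac12\log|S(\Lambda)|+\bigl\{k_2\log(T\delta)-h(\beta|\alpha)\bigr\}+\frac{T\rho^2}{2}+\omega(T,\lambda),
$$
where $\omega(T,\lambda)\to0$ as $T\to\infty$. For $k_2=0$ the term in braces is omitted.
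\end{lemma}

{\bf Proof.} Split $\varepsilon=\varepsilon'+\varepsilon''$ into independent normal vectors with covariance matrices $(1-1/T)\Id$ and $\Id/T$. Put $Y'=\sqrt NJ\theta+\varepsilon'$ and $Y''=\sqrt Nr(\theta)+\varepsilon''$. Then
$$
I(\alpha;Y)\le I(\alpha;Y')+I(\theta;Y''|Y')\le I(\alpha;Y')+T\rho^2/2 .
$$
Let $V=\sqrt N\theta+W$, where $W=(W_1,W_2)$ is independent of $\theta$ and centred normal with covariance matrix $(1-1/T)\Lambda^{-1}$. Since $J\Lambda^{-1}J^T\le\Id$, the vector $Y'$ can be generated by adding independent noise to $JV$. Therefore $I(\alpha;Y')\le h(V)-h(V|\alpha)$.

Each coordinate of $\sqrt N\theta$ lies in an interval of length $T$. Comparison with the density $e^{-d/\sqrt T}/(T+2\sqrt T)$, where $d$ is the distance from this interval, yields
$$
h(V)\le k\log(T+2\sqrt T)+k(\lambda T)^{-1/2}.
$$
On the other hand,
\begin{align*}
h(V|\alpha)&\ge h(W_1)+h(\sqrt N\beta|\alpha)\\
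&=\frac{k_1}{2}\log\bigl(2\pi e(1-1/T)\bigr)-\frac12\log|S(\Lambda)|+h(\beta|\alpha)-k_2\log\delta .
\end{align*}
The assertion follows with $\omega=k\log(1+2/\sqrt T)+k(\lambda T)^{-1/2}-\frac{k_1}2\log(1-1/T)$. \hfill$\Box$

\bigskip

Finally, we recall the quantitative Sard theorem for polynomial maps [see \cite{yomdin} or \cite{yomcom}, Chapter 7].

\begin{theorem}\label{sard}
Let $P:\R^k\to\R^d$, $d\ge k$, be a polynomial map of degree at most $r$, and let $\lambda_1\ge\dots\ge\lambda_k>0$. Let $\Sigma$ be the set of those points in a ball of radius $1$ at which the decreasingly ordered singular values of $DP$ satisfy $\sigma_i\le\lambda_i$ for all $i$. Then, for every $\delta>0$, the set $P(\Sigma)$ can be covered by at most
$$
C(k,d,r)\Bigl(1+\sum_{i=1}^k\lambda_1\cdots\lambda_i\,\delta^{-i}\Bigr)
$$
balls of radius $\delta$.
\end{theorem}

\section{The maximal information with respect to non-informative priors}\label{sec4}

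We begin with the cases in which the approximate criterion gives the correct maximum. Part (1) of the following theorem is the known expansion for a fixed design, which we obtain along the way.

\begin{theorem}\label{thm1}
Consider the model \eqref{model} under the assumptions (A1) and (A2).
\begin{itemize}
\item[(1)] If $\xi_N$ are roundings of a regular design $\xi$, then $U(\xi_N)\le u_N+\log\Phi(\xi)+o(1)$, with equality if $\xi$ is identifying.
\item[(2)] For every $k_2$ we have $\liminf_{N\to\infty}\Delta_N\ge0$.
\item[(3)] If $k_2=0$ or $k_2=1$, then $\lim_{N\to\infty}\Delta_N=0$.
\end{itemize}
\end{theorem}

{\bf Proof.} For the prior \eqref{prior} the lower bound in Lemma \ref{lem2} equals $\log\Phi(\xi)$. This gives the lower bound in (1). If $\xi$ is regular, then $(1-t)\xi+t\eta$ is identifying for $0<t<1$, and its criterion tends to $\Phi(\xi)$ as $t\to0$. This proves (2).

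For the upper bounds let $\xi_N$ be either the roundings in (1) or, if $k_2\le1$, any regular exact designs. By the Arzel\`a-Ascoli theorem it suffices to consider subsequences along which $M(\xi_N,\cdot)$ converges uniformly to a continuous, possibly singular, matrix function $M^0$. For $0<t\le1$ define
$$
M^t=M^0+tM(\eta,\cdot),\qquad S^t=S(M^t).
$$
Then $ct\,\Id\le M^t\le C\,\Id$, and $M(\xi_N,\cdot)\le M^t$ for large $N$. Let $A_+$ be the set of all $\alpha$ for which $|M^0_{22}(\alpha,\cdot)|$ does not vanish identically. We have $A_+=A$ in the situation of (1), and we put $A_+=A$ if $k_2=0$. Let $p^t(\cdot|\alpha)$ be the density proportional to $|M_{22}^t(\alpha,\cdot)|^{1/2}$. For $\alpha\in A_+$ it is also defined at $t=0$.

{\it Step 1: localization.} Fix $t$ and $T\ge2$, put $\ell=T\delta$ and $\omega=\omega(T,ct)$, and divide $A$ into cells by a cubic grid of mesh $\ell$. For a cell $K$ let $I_K$ be the supremum of $I(\alpha;Y)$ over all distributions of $\alpha$ on $K$, where $\beta$ given $\alpha$ has the density $p(\cdot|\alpha,\xi_N)$. If $\pi_K$ is the prior probability of $K$, then
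$$
U(\xi_N)\le\sum_K\pi_K(I_K-\log\pi_K)\le\log\sum_Ke^{I_K}.
$$
Define $\kappa_N=(2\pi e/T^2)^{k_1/2}e^{I_K}$ on $K$. For fixed $t$ and $T$ these functions are uniformly bounded. For $k_2=0$ and in the situation of (1) this follows from Lemma \ref{lem1}(a) and the bound for $I(\alpha;\beta)$ in Lemma \ref{lem1}(b). For $k_2=1$ it will be shown in Step 3. The total volume of the cubes which meet the boundary of $A$ tends to zero, and therefore
\begin{equation}\label{loc}
U(\xi_N)-u_N\le\log\Bigl(\int_A\kappa_N(\alpha)\,d\alpha+o(1)\Bigr).
\end{equation}
We will prove that
\begin{equation}\label{point}
\limsup_{N\to\infty}\kappa_N(\alpha_0)\le e^{\omega}g_t(\alpha_0)\qquad\mbox{for almost all }\alpha_0\in A,
\end{equation}
where
$$
g_t(\alpha)=\begin{cases}
\exp\{\frac12\int_Bp^0(\beta|\alpha)\log|S^t(\alpha,\beta)|\,d\beta\}&\mbox{if }\alpha\in A_+,\\
|M^t_{11}(\alpha,b_0)|^{1/2}&\mbox{if }\alpha\notin A_+.
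\end{cases}
$$
The second case occurs only for $k_2=1$, and then $B=[b_0,b_1]$. For $k_2=0$ the first line means $|M^t(\alpha)|^{1/2}$.

{\it Step 2: points of $A_+$.} Let $\alpha_0\in A_+$ and, for each $N$, let $\alpha$ have an arbitrary distribution on the cell $K$ containing $\alpha_0$. Divide $B$ by a grid of mesh $\ell$, let $K'$ be the cell containing $\beta$, and choose points $\theta_{K'}\in K\times K'$. Conditionally on $K'$ we apply Lemma \ref{lem3} with $J=DF(\theta_{K'})$ and $\Lambda=M^t(\theta_{K'})$. By Taylor's formula we may take $\rho=CT^2\delta$. We have $I(\alpha;Y)\le I(\alpha;K')+I(\alpha;Y|K')$ and
$$
I(\alpha;K')-h(\beta|\alpha,K')=H(K')-h(\beta|\alpha).
$$
Consequently,
\begin{align*}
I(\alpha;Y)\le{}&\frac{k_1}2\log\frac{T^2}{2\pi e}+\frac12\E\log|S^t(\theta_{K'})|\\
&+\bigl\{H(K')+k_2\log\ell-h(\beta|\alpha)\bigr\}+\omega+o(1).
\end{align*}
The densities $p(\beta|\alpha,\xi_N)$ converge to the continuous density $p^0(\beta|\alpha_0)$, uniformly on $K\times B$. Hence $h(\beta|\alpha)$ converges to the entropy of this density. So does $H(K')+k_2\log\ell$, which is the entropy of the histogram of $\beta$. The term in braces thus tends to zero, and the preceding term tends to $\log g_t(\alpha_0)$. This proves \eqref{point} on $A_+$. For $k_2=0$ the same argument applies without $K'$.

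{\it Step 3: one nuisance parameter.} Let $k_2=1$ and introduce the arc length
$$
s(\alpha,\beta)=\int_{b_0}^\beta\|\partial_\beta F(\alpha,b)\|\,db ,
$$
which is strictly increasing in $\beta$. By \eqref{prior} the variable $V=s(\alpha,\beta)/s(\alpha,b_1)$ is uniform on $[0,1]$ and independent of $\alpha$. We may therefore write $\beta=b(\alpha,V)$, and we have $I(\alpha;Y)\le I(\alpha;Y|V)$.

Let $\alpha_0$ be any point of $A$, let $K$ be its cell, and let $\gamma_N\le C$ be the supremum of $\|D_\alpha\partial_\beta F\|$ on $K\times B$. For $\alpha\in K$ we have $|s(\alpha,\cdot)-s(\alpha_0,\cdot)|\le C\gamma_N\ell$. With $\beta=b(\alpha,V)$ and $\beta^0=b(\alpha_0,V)$ this gives
\begin{align*}
\|F(\alpha_0,\beta)-F(\alpha_0,\beta^0)\|&\le|s(\alpha_0,\beta)-s(\alpha_0,\beta^0)|\\
&\le|s(\alpha_0,\beta)-s(\alpha,\beta)|+V|s(\alpha,b_1)-s(\alpha_0,b_1)|\le C\gamma_N\ell .
\end{align*}
Moreover,
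\begin{equation}\label{flat}
\|D_\alpha F(\alpha_0,\beta)-D_\alpha F(\alpha_0,b_0)\|\le C\gamma_N\qquad(\beta\in B).
\end{equation}
Taylor's formula now yields
$$
F(\alpha,b(\alpha,V))=F(\alpha_0,\beta^0)+D_\alpha F(\alpha_0,b_0)(\alpha-\alpha_0)+O(\gamma_N\ell+\ell^2).
$$
Conditionally on $V$ we can thus apply Lemma \ref{lem3} without nuisance parameter, with $\Lambda=M^t_{11}(\alpha_0,b_0)$ and $\rho=C(\gamma_NT+T^2\delta)$. It follows that $\kappa_N$ is uniformly bounded, and that \eqref{point} holds at every point $\alpha_0\notin A_+$ at which $\gamma_N\to0$.

We show that $\gamma_N\to0$ at every Lebesgue density point $\alpha_0$ of $A\setminus A_+$. On $(A\setminus A_+)\times B$ the function $\|\partial_\beta F\|^2=M_{22}(\xi_N,\cdot)$ tends to zero uniformly. For $\alpha\in A\setminus A_+$ Taylor's formula therefore gives
$$
\limsup_{N\to\infty}\ \sup_{\beta\in B}\|D_\alpha\partial_\beta F(\alpha_0,\beta)(\alpha-\alpha_0)\|\le C\|\alpha-\alpha_0\|^2 .
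$$
At a density point, every unit vector is a limit of directions $(\alpha-\alpha_0)/\|\alpha-\alpha_0\|$ with $\alpha\in A\setminus A_+$ and $\alpha\to\alpha_0$. Hence $\sup_\beta\|D_\alpha\partial_\beta F(\alpha_0,\beta)\|\to0$, and $\gamma_N$ exceeds this supremum by at most $C\ell$. This completes the proof of \eqref{point}. By \eqref{flat} it also shows that, at these points, $M^0_{11}(\alpha_0,\beta)$ does not depend on $\beta$.

{\it Step 4: comparison with $\Phi$.} We apply Fatou's lemma to \eqref{loc} and \eqref{point} and then let $T\to\infty$. The result is
\begin{equation}\label{fatou}
\limsup_{N\to\infty}\ \{U(\xi_N)-u_N\}\le\log\int_Ag_t(\alpha)\,d\alpha\qquad(0<t\le1).
\end{equation}
In the situation of (1) the integral tends to $\Phi(\xi)$ as $t\to0$, which proves (1). For (3) define
$$
G_t(\alpha)=\exp\Bigl\{\frac12\int_Bp^t(\beta|\alpha)\log|S^t(\alpha,\beta)|\,d\beta\Bigr\}.
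$$
The designs $(\xi_N+t\eta)/(1+t)$ are regular, and their information matrices converge uniformly to $M^t/(1+t)$. Therefore $\int_AG_t\le(1+t)^{k_1/2}\Phi^*$. Since $g_t$ and $G_t$ are bounded uniformly in $t$, assertion (3) follows from \eqref{fatou} once we know that $\limsup_{t\to0}(g_t-G_t)\le0$ almost everywhere.

For $k_2=0$ we have $g_t=G_t$. Let $k_2=1$. For fixed $\alpha\in A_+$ we have $p^t-p^0=O(\sqrt t)$ and $\log|S^t|=O(|\log t|)$ as $t\to0$, uniformly in $\beta$. Hence $g_t/G_t\to1$. For $\alpha\notin A_+$ we have $M^0_{22}=0$ and thus $M^0_{12}=0$, so that $S^t\ge M^0_{11}$ by \eqref{schur}. At the density points considered in Step 3 this gives $G_t(\alpha)\ge|M^0_{11}(\alpha,b_0)|^{1/2}=\lim_{t\to0}g_t(\alpha)$. \hfill$\Box$

\bigskip

Step 3 depends on the fact that a curve of small length has small diameter. A surface of small area can be long, and the prior \eqref{prior} may then move rapidly along it as $\alpha$ varies. The next theorem determines the largest possible effect.

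\begin{theorem}\label{thm2}
Let $k_1\ge1$ and $k_2\ge2$.
\begin{itemize}
\item[(1)] In every model \eqref{model} satisfying (A1) and (A2) we have
$$\Delta_N\le\Bigl(\frac{k_2-1}{2}+o(1)\Bigr)\log N .$$
\item[(2)] There is such a model with $\X=[-1,1]$, $\Theta=[0,1]^k$ and $\mu$ infinitely differentiable in $(x,\theta)$, for which
$$\Delta_N\ge\frac{k_2-1}{2}\log N-C .$$
\end{itemize}
\end{theorem}

{\bf Proof.} For a proof of (1) fix an integer $r\ge2$, on which the constants may depend. Let $\xi_N$ be regular, and put
$$
Q=|M_{22}(\xi_N,\cdot)|,\qquad m(\alpha)=\max_{\beta\in B}Q(\alpha,\beta),\qquad A'=\{\alpha: m(\alpha)\ge N^{-k_2}\}.
$$
Revealing whether $\alpha\in A'$ changes $I(\alpha;Y)$ by at most $\log2$, so we may treat the two cases separately.

By (A1) the $C^r$-norm of $Q(\alpha,\cdot)$ is bounded. The interpolation inequality $\|\nabla f\|_\infty\le C\|f\|_\infty^{1-1/r}\|f\|_{C^r}^{1/r}$ on the convex body $B$ [see \cite{nirenberg}] gives $\|\nabla_\beta Q\|\le Cm^{1-1/r}$. Thus $Q\ge m/2$ at all points of $B$ within distance $cm^{1/r}$ of a maximizer. By convexity these points form a set of volume at least $cm^{k_2/r}$, and hence
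$$
p(\beta|\alpha,\xi_N)\le Cm(\alpha)^{-k_2/r}.
$$
Conditionally on $\alpha\in A'$, Lemma \ref{lem1}(b) yields
\begin{equation}\label{case1}
I(\alpha;Y)\le\Bigl(\frac{k_1}2+\frac{k_2^2}{r}\Bigr)\log N+C .
\end{equation}

If $\alpha\notin A'$, then $M_{22}$ has an eigenvalue smaller than $1/N$ for every $\beta$. So the smallest singular value of $DF(\theta)$ is less than $\delta$. Divide $\Theta$ into at most $C\delta^{-k/r}$ convex pieces of diameter at most $\delta^{1/r}$. On each piece a Taylor polynomial $P$ of $F$ of degree $r$ satisfies $\|F-P\|\le C\delta$ and $\|DF-DP\|\le C\delta$. Its values lie in a subspace of dimension $d=\binom{k+r}{r}$, which does not depend on $N$. We apply Theorem \ref{sard} with $\lambda_1=\dots=\lambda_{k-1}=C$ and $\lambda_k=C\delta$ to each piece. It follows that $F((A\setminus A')\times B)$ can be covered by $C\delta^{-(k-1)-k/r}$ balls of radius $C\delta$. Conditionally on $\alpha\notin A'$, Lemma \ref{lem1}(a) yields
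\begin{equation}\label{case2}
I(\alpha;Y)\le I(\theta;Y)\le\Bigl(\frac{k-1}2+\frac{k}{2r}\Bigr)\log N+C .
\end{equation}
Since $r$ is arbitrary, (1) follows from \eqref{case1} and \eqref{case2}.

For a proof of (2) write $(\alpha,\beta)=(\theta_1,\dots,\theta_k)$ and consider the perturbed polynomial regression
$$
\mu(x,\theta)=\sum_{i=1}^{k-1}\theta_ix^{i-1}+\theta_k\,\varphi(x,\theta),
$$
where $\varphi=0$ for $x\le0$ and
$$
\varphi(x,\theta)=\exp\Bigl\{-\frac1{x^2}\Bigl(1+\sum_{j=1}^{k_2-1}\sin^2\bigl(\pi(x^{-j}\alpha_1-\beta_j)\bigr)\Bigr)\Bigr\}\qquad(x>0).
$$
The function $\varphi$ does not depend on $\theta_k=\beta_{k_2}$. Each of its derivatives is bounded by a constant times a power of $1/x$ times $e^{-1/x^2}$. Hence $\mu$ is infinitely differentiable and (A1) holds.

Let $q=\lfloor\sqrt N\rfloor$. We divide $N-1$ observations as equally as possible among $k-1$ fixed points of $[-1,0]$, and take the last observation at $x=1/q$. This design is identifying, so (A2) holds. The last column of $DF$ has only one non-zero entry, namely $\delta\varphi(1/q,\theta)$ in the last row. Subtracting multiples of this column removes the other entries of that row and changes neither $|M|$ nor $|M_{22}|$. Both determinants are therefore constant multiples of $\varphi(1/q,\theta)^2$.

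Consequently, $\alpha$ is uniform under the prior \eqref{prior}. Given $\alpha$, the variable $\beta_j$ with $j<k_2$ has a density proportional to $\exp\{-q^2\sin^2(\pi(q^j\alpha_1-\beta_j))\}$ on $[0,1]$. If $n_j$ is the integer closest to $q^j\alpha_1-\beta_j$, then
$$
\E|q^j\alpha_1-\beta_j-n_j|\le C/q .
$$
The first $N-1$ observations provide least squares estimators of $\theta_1,\dots,\theta_{k-1}$ with mean absolute error at most $C/q$. Hence the integers
$$
\lfloor q\alpha_i\rfloor-\lfloor q\hat\alpha_i\rfloor\quad(i\le k_1),\qquad
\lfloor q^{j+1}\alpha_1\rfloor-qn_j-\lfloor q\hat\beta_j\rfloor\quad(1\le j<k_2)
$$
have bounded mean absolute value. Together with $Y$ they determine, respectively, the first digit of $\alpha_i$ and the $(j+1)$th digit of $\alpha_1$ in base $q$. These $k-1$ digits have level sets of volume at most $q^{-(k-1)}$. Lemma \ref{lem1}(c) gives $U(\xi_N)\ge\frac{k-1}2\log N-C$, which proves (2). \hfill$\Box$

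\bigskip

The model in this proof is not analytic at $x=0$. For analytic models on compact semialgebraic sets, such as boxes or balls, the leading term in \eqref{approx} cannot be exceeded. The reason is a Bernstein-type inequality for analytic families [compare \cite{frayom}], which we prove in the form required here.

\begin{theorem}\label{thm3}
Assume in addition that $\X$, $A$ and $B$ are compact semialgebraic sets and that $\mu$ is real analytic in a neighbourhood of $\X\times\Theta$. Then $\Delta_N=O(1)$.
\end{theorem}

{\bf Proof.} By Theorem \ref{thm1} and Lemma \ref{lem1}(b) it suffices to bound $p(\beta|\alpha,\xi)$ uniformly. For $z=(x_1,\dots,x_{k_2},\alpha)\in\X^{k_2}\times A$ let
$$
f(z,\beta)=\det\Bigl(\frac{\partial\mu(x_i,\alpha,\beta)}{\partial\beta_j}\Bigr)_{i,j=1}^{k_2},\quad
m_0(z)=\max_{B}|f(z,\cdot)|,\quad m_1(z)=\max_B\|\nabla_\beta f(z,\cdot)\| .
$$
We claim that $m_1\le Cm_0$. Note that $m_0(z)=0$ implies $m_1(z)=0$. If the claim is false, the bounded subanalytic set
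$$
\{(z,s):\ 0<s<1,\ 0<m_0(z)\le s\,m_1(z)\}
$$
has a limit point with $s=0$ [see \cite{biemil} for the properties of subanalytic sets]. By the curve selection lemma [see \cite{hironaka}] there is an arc $(z(t),s(t))$, analytic at $t=0$, which lies in this set for small $t>0$ and satisfies $s(0)=0$. Expand $f(z(t),\beta)$ in powers of $t$, and let $t^j$ be the first power whose coefficient does not vanish identically on $B$. Then $m_0(z(t))\ge ct^j$ and $m_1(z(t))\le Ct^j$ for small $t>0$. This contradicts $s(t)\to0$.

The claim and the convexity of $B$ imply $m_0(z)\le C\int_B|f(z,b)|\,db$. By the Cauchy-Binet formula, $|M_{22}(\xi,\alpha,\beta)|=\sum_\nu w_\nu f(z_\nu,\beta)^2$ with weights $w_\nu\ge0$ and points $z_\nu$ which do not depend on $\beta$. Minkowski's inequality now gives
$$
|M_{22}(\xi,\alpha,\beta)|^{1/2}\le C\Bigl\{\sum_\nu w_\nu\Bigl(\int_B|f(z_\nu,b)|\,db\Bigr)^2\Bigr\}^{1/2}\le C\int_B|M_{22}(\xi,\alpha,b)|^{1/2}db ,
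$$
that is, $p(\beta|\alpha,\xi)\le C$. \hfill$\Box$

\begin{example}\label{ex1}
{\rm The bound in Theorem \ref{thm3} cannot be replaced by $o(1)$, or by a constant depending only on $k$. Consider the linear regression
$$
\mu(x,\theta)=\beta_1+\alpha e^{\beta_1}x_1+\beta_2x_2,\qquad x\in\X=[-1,1]^2,
$$
with $A=[1,2]$ and $B=[-R,0]\times[0,1]$, $R>0$. Any three affinely independent points support an identifying design. We show that
\begin{equation}\label{const}
\liminf_{N\to\infty}\Delta_N\ge\log R-2.2 .
\end{equation}

With $\tau=\alpha e^{\beta_1}$ the gradient of $\mu$ is $(e^{\beta_1}x_1,\,1+\tau x_1,\,x_2)$. Hence $|M|=e^{2\beta_1}\Gamma$, where $\Gamma$ is the Gram determinant of $x_1,1,x_2$ in $L^2(\xi)$ and does not depend on $\theta$. From $|M|\le M_{11}|M_{22}|\le e^{2\beta_1}|M_{22}|$ we obtain $|M_{22}|\ge\Gamma$. By Jensen's inequality,
$$
G(\alpha,\xi)\le\frac{\int_B|M|^{1/2}d\beta}{\int_B|M_{22}|^{1/2}d\beta}\le\frac1R\int_{-R}^0e^{\beta_1}d\beta_1\le\frac1R ,
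$$
and therefore $\Phi^*\le1/R$.

Now take $\lfloor N/2\rfloor$ observations at $(-1,s)$, one observation at $(1,s+s^2)$ and the others at $(1,s)$. This design is regular for small $s>0$. Let $s\to0$ with $N$ fixed. Then $|M_{22}|/s^2$ converges uniformly to $\tau^2$ times the variance of $x_1$ under the design. Hence the prior \eqref{prior} converges uniformly to the density proportional to $e^{\beta_1}/\alpha$. Mutual information is lower semicontinuous under weak convergence. So $U_N^*$ is at least the information about $\alpha$ in the two-parameter model $\beta_1+\alpha e^{\beta_1}x_1$, with this prior and the observations divided between $x_1=\pm1$.

In the two-parameter model the design with equal weights at $\pm1$ is identifying, and $S=e^{2\beta_1}/(1+\tau^2)\ge e^{2\beta_1}/5$. Moreover $\E\beta_1\ge-1$, and the density of $\alpha$ is at most $1/\log2$. Lemma \ref{lem2} gives
$$
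\liminf_{N\to\infty}\,(U_N^*-u_N)\ge\log\log2-1-\tfrac12\log5>-2.2 ,
$$
which proves \eqref{const}.}
\end{example}

\section{The maximal information for exponential regression}\label{sec5}

In this section we show that an unbounded gain also occurs in a standard model. Consider the exponential regression with three factors,
\begin{equation}\label{expo}
\mu(x,\theta)=\exp(-\alpha x_1-\beta_1x_2-\beta_2x_3),\qquad\X=[0,\infty)^3,\quad A=[1,2].
\end{equation}
In both cases below $\Theta\subset[1,3]^3$, so that (A1) holds. The unit vectors $e_1,e_2,e_3$ support an identifying design. By Theorem \ref{thm1}(1), the roundings of a fixed regular design have information at most $\frac12\log N+O(1)$.

\begin{theorem}\label{thm4}
Consider the model \eqref{model} with mean \eqref{expo}.
\begin{itemize}
\item[(1)] If $B$ is the disc with centre $(2,2)$ and radius $1$, then
$$U_N^*=\log N+O(1).$$
\item[(2)] If $B$ is the square $[1,2]^2$, then
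$$U_N^*=\tfrac12\log N+\log\log N+O(1).$$
\end{itemize}
\end{theorem}

{\bf Proof.} For $x\in\X$ let $x'=(x_2,x_3)$ and $\|x\|_1=x_1+x_2+x_3$. If the observations are taken at $x^{(1)},\dots,x^{(N)}$, the Cauchy-Binet formula gives
\begin{equation}\label{binet}
N^2|M_{22}(\xi_N,\theta)|=\sum_{\nu<\nu'}\det\bigl((x^{(\nu)})',(x^{(\nu')})'\bigr)^2\exp\bigl\{-2\theta^T(x^{(\nu)}+x^{(\nu')})\bigr\}.
\end{equation}

{\it Construction of the designs.} Let $q=\lfloor\sqrt{N/2}\rfloor$. Put $r=q$ for the disc and $r=\lceil\frac18\log N\rceil$ for the square. Divide $A$ into $qr\le N/2$ consecutive intervals $A_j$ of equal length, with midpoints $a_j$, and write
$$
j=ri+m,\qquad0\le i<q,\quad0\le m<r .
$$
For a large number $L$ define points $z_j=(L(4-2a_j),z_j')\in\X$ as follows.
\begin{itemize}
\item For the disc, let $b_j$ be the point of the lower half circle with first coordinate $\frac32+\frac m{2q}$, and let $n_j=(2,2)^T-b_j$ be the inner normal at $b_j$. Its coordinates are positive. Put $z_j'=La_j^2\,n_j/(n_j^Tb_j)$. Then $\beta^Tz_j'$ attains its minimum $La_j^2$ on $B$ only at $b_j$.
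\item For the square, put $z_j'=(e^m,La_j^2)$.
\end{itemize}
We take one observation at each $z_j$ and divide the others as equally as possible between $e_1$ and $e_2$. This design is regular. By \eqref{schur} we have $\xi_N(\{e_1\})e^{-2\alpha}\le S\le M_{11}\le1$. Hence the prior density of $\alpha$ is bounded by a constant which does not depend on $N$ or $L$.

{\it The conditional prior.} Let $L\to\infty$ with $N$ fixed. In both cases
$$
\min_{\beta\in B}\theta^Tz_j=L\psi_j(\alpha)+O(1),\qquad\psi_j(\alpha)=(\alpha-a_j)^2+4\alpha-\alpha^2\ge3 .
$$
Let $\alpha$ be an interior point of $A_j$, so that $\psi_j(\alpha)<\psi_l(\alpha)$ for all $l\ne j$. The non-zero terms in \eqref{binet} come from pairs $(e_2,z_l)$ and $(z_l,z_{l'})$. The square root of a term of the first kind has integral $\exp\{-L\psi_l(\alpha)+o(L)\}$ over $B$. For a term of the second kind this integral is at most $\exp\{-2L\psi_j(\alpha)+o(L)\}$. Since $\sqrt u\le\sqrt{u+v}\le\sqrt u+\sqrt v$, the pairs $(e_2,z_j)$ dominate. Thus the total variation distance between $p(\cdot|\alpha,\xi_N)$ and the density
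$$
p_j(\beta)\propto\exp(-\beta_1-\beta^Tz_j')
$$
on $B$ tends to zero.

By dominated convergence we can choose $L=L_N$ so large that replacing $p(\cdot|\alpha,\xi_N)$ by $p_j$ for $\alpha\in A_j$ changes the prior by at most $1/N$ in total variation. The expectation of a variable bounded by $N$ then changes by at most a constant. For the disc, $p_j$ concentrates at $b_j$, and we may also assume that $\int\|\beta-b_j\|p_j(\beta)\,d\beta\le1/N$ for all $j$.

{\it Lower bounds.} Project the sample means at $e_1$ and $e_2$ onto $[e^{-3},e^{-1}]$ and take negative logarithms. This gives estimators $\hat\alpha,\hat\beta_1\in[1,3]$ with mean absolute error at most $C\delta$ for every $\theta$. We regard $i$ and $m$ as functions of $\alpha$. Then $i=\lfloor q(\alpha-1)\rfloor$ is estimated by $\lfloor q(\hat\alpha-1)\rfloor$ with bounded mean absolute error. We show that the same is possible for $m$. The errors below are bounded by $N$, so we may assume that $\beta$ has the density $p_j$.

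For the disc, the estimator $\hat m=\lfloor2q(\hat\beta_1-\frac32)\rfloor$ has the required property. For the square, $(1+e^m)(\beta_1-1)$ has a standard exponential distribution conditioned on $[0,1+e^m]$. Since $e^m\le N^{1/8}$, it follows that
$$
\E|m+\log(\beta_1-1)|\le C,\qquad\mathbb P(\beta_1-1<N^{-1/4})\le CN^{-1/8}.
$$
By Markov's inequality, $\mathbb P(|\hat\beta_1-\beta_1|>\frac12N^{-1/4})\le CN^{-1/4}$. Outside these two events we have $|\log(\hat\beta_1-1)-\log(\beta_1-1)|\le\log2$. Let $\hat m$ be the element of $\{0,\dots,r-1\}$ closest to $-\log(\hat\beta_1-1)$, with $\hat m=r-1$ if $\hat\beta_1=1$. Then $\E|\hat m-m|\le C+CrN^{-1/8}\le C$.

In both cases Lemma \ref{lem1}(c), applied to $(i,m)$, yields $U(\xi_N)\ge\log(qr)-C$. These are the lower bounds in (1) and (2).

{\it Upper bounds.} Let $\xi_N$ be any regular exact design. Divide the real line into intervals of length $\delta$, and let $K$ be the interval containing $\alpha$. Then $H(K)\le\frac12\log N+C$. Call a design point {\it near} if $\|x\|_1\le\log N$. At all other points $0<\mu\le1/N$. We distinguish two cases.

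Assume first that two near points $x,y$ satisfy $|\det(x',y')|\ge N^{-2}$. Their term in \eqref{binet} is at least $N^{-16}$ on $\Theta$. For a general pair of observations let $s$ be the sum of their $\|\cdot\|_1$-norms. The logarithmic derivative of its term with respect to $\alpha$ is at most $2s$ in absolute value, and the term itself is at most $s^4e^{-2s}$. The pairs with $s>20\log N$ therefore contribute at most $CN^{-18}$ to the derivative of the sum. It follows that
$$
\Bigl|\frac{\partial}{\partial\alpha}\log|M_{22}(\xi_N,\theta)|\Bigr|\le40\log N+C .
$$
Hence $\log p(\beta|\alpha,\xi_N)$ varies by at most $C\delta\log N$ as $\alpha$ varies in $K$, and $I(\alpha;\beta|K)\le C$. By Lemma \ref{lem1}(a) we also have $I(\alpha;Y|\beta,K)\le C$. Thus $U(\xi_N)\le\frac12\log N+C$ in this case.

Otherwise, there is a unit vector $v\in\R^2$ such that $x'$ is within distance $1/N$ of the line $\R v$ for every near point $x$. Indeed, either all these $x'$ have length less than $1/N$, or we can take the direction of the longest one. For all design points and all $\theta,\tilde\theta\in\Theta$ we then have
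$$
|\mu(x,\theta)-\mu(x,\tilde\theta)|\le|\alpha-\tilde\alpha|+|v^T(\beta-\tilde\beta)|+C/N .
$$
Let $K'$ be the interval containing $v^T\beta$. Given $K$ and $K'$, the vector $F(\theta)$ lies in a ball of radius $C\delta$. Lemma \ref{lem1}(a) gives
\begin{equation}\label{last}
U(\xi_N)\le I(\alpha;K')+H(K)+I(\theta;Y|K,K')\le I(\alpha;K')+\tfrac12\log N+C .
\end{equation}
Since $I(\alpha;K')\le H(K')\le\frac12\log N+C$, this proves (1).

For the square we use that $p(\cdot|\alpha,\xi_N)$ is convex. This holds because, by \eqref{binet}, it is the Euclidean norm of a vector of non-negative convex functions. Let $f$ be the density of $v^T\beta$ given $\alpha$. For $s$ in the range of $v^T\beta$, let $d=d(s)$ be the distance of $s$ from the values of $v^T\beta$ at the four vertices, and assume $d>0$.

For $|t-s|<d$ the sections $\{\beta\in B:v^T\beta=t\}$ are parallel segments whose endpoints are affine in $t$. Hence $f(t)=w(t)g(t)$, where the length $w$ of the segment is affine and non-negative, and the average $g$ of $p(\cdot|\alpha,\xi_N)$ over the segment is convex. For $|t-s|\le d/2$ we have $w(t)\ge w(s)/2$, and therefore
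$$
1\ge\frac{w(s)}2\int_{s-d/2}^{s+d/2}g(t)\,dt\ge\frac d2f(s).
$$
So $f(s)\le2/d(s)$ for every $\alpha$. We use this bound for the grid intervals $Z$ at distance at least $\delta$ from the four vertex values, and the trivial bound $1$ for the probabilities of the boundedly many others. This gives
$$
\sum_Z\sup_\alpha\mathbb P(K'=Z\,|\,\alpha)\le C+C\sum_{1\le n\le C\sqrt N}\frac1n\le C\log N .
$$
Comparison with the distribution proportional to these suprema shows that $I(\alpha;K')\le\log\log N+C$. Now (2) follows from \eqref{last}. \hfill$\Box$

\bigskip

In terms of sample sizes, a fixed regular design needs at least $cN^2$ observations to reach the information $U_N^*$ for the disc, and at least $cN(\log N)^2$ for the square. The estimators in the proof never use the responses at the points $z_j$. These points contribute to the lower bound only through the prior.

We conclude with a remark on the scope of these results. In the examples of \cite{burdet} the nuisance parameters describe the variance, and their conditional prior depends neither on the design nor on the parameter of interest. The mechanism described here is then not available, and our examples are no objection to the designs calculated there. With two or more nuisance parameters in the mean, however, the criterion $\Phi$ cannot in general be justified as the limit of the exact design problem. Its derivation then relies on fixing the design before the sample size tends to infinity.

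\end{document}
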